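\documentclass[11pt]{article}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\err}{\mathcal E}
\newcommand{\rate}{\mathcal R}
\newcommand{\PB}{\mathrm{PB}}

\title{Multitask Regression with Hidden Outside Tasks:\\
The Computational Price of a Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $T$ regression tasks on $p$ predictors.  All but $q$ tasks share one
coefficient vector, and the $q$ outside tasks depart from it on a common set
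of $s$ predictors.  The known error bound for the outside tasks, obtained by
pairwise fusion, exceeds the error with known supports by a logarithmic
factor.  We ask what it costs to remove this factor.  An estimator that
examines all groups of $b$ tasks divides the logarithm by $b$, pools the
shared tasks exactly, and removes the factor in quasi-polynomial time.  When
$s$ and $q$ are polynomially smaller than $\sqrt p$ and $\sqrt T$, we prove a
matching lower bound, for every $b$, against polynomial estimators of degree
$b\log T$.  For general algorithms we give a reduction from finding a planted
biclique in a sparse random graph.  In the underlying Gaussian submatrix model
we also prove the converse: the logarithm can be improved in polynomial time
if and only if that biclique problem is easy.
\end{abstract}

\section{INTRODUCTION}

Tasks that depend on the same few predictors can split the cost of finding
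them.  With $s$ relevant predictors out of $p$, sample size $n$, and noise
level $\sigma$, a task fitted alone has squared error of order
$\sigma^2s\log(ep/s)/n$.  Group Lasso over enough tasks lowers the average
error to $\sigma^2s/n$.  One logarithm is therefore the whole benefit of a
common support.  We ask whether that benefit survives when we are not told
which tasks to group.

The question comes from the shared-task model of \citet{li2026}.  Most tasks
have one coefficient vector, and $q$ unknown outside tasks differ from it on
the same $s$ predictors.  Their pairwise-fusion estimator pools the shared
tasks exactly.  Its bound for the outside tasks, however, has leading term
$\sigma^2s\log(epT)/n$, which shows no gain from the common support.

For an informal statement, take $p=T=N$ and $s=q=k$, with
$\log N\le k\le N^{1/2-\gamma}$ for a fixed $\gamma>0$.  For every integer
$1\le b\le\log N$, an average outside-task error of order
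\[
 \frac{\sigma^2k}{n}\cdot\frac{\log N}{b}
\]
is attainable with $2N^b$ Group Lasso fits, and no polynomial estimator of
degree $b\log N$ does better in the worst case.  At $b=1$ this is the
pairwise-fusion bound.  At $b\asymp\log N$ it is the minimax rate.  The bound
of \citet{li2026} is thus statistically suboptimal, but optimal among
estimators of logarithmic degree.

We then consider general algorithms.  Improving the logarithm in polynomial
time would find planted bicliques at edge density $N^{-\eta}$ with a time
exponent that does not grow as $\eta\to0$.  For a Gaussian mean matrix
supported on an unknown submatrix, the reverse implication also holds.  In
that model, the hardness assumption is necessary as well as sufficient.

\paragraph{Multitask regression.}
\citet{lounici2011} establish the Group Lasso gain for a known set of tasks.
Work on outlier tasks mainly concerns their effect on the other tasks
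\citep{duan2023,tian2026}.  Our target is the outside tasks themselves.

\paragraph{Sparse submatrices.}
For an $N\times N$ Gaussian mean matrix supported on a $k\times k$ block, the
minimax squared Frobenius error has order $k^2+k\log(eN/k)$ \citep{ma2015b}.
Entrywise thresholding gives $k^2\log N$.  The closest earlier work is
\citet{ma2015a}, who prove planted-clique barriers for some other Schatten
norms.  Their reduction needs entries of size $O(1/\sqrt{\log N})$, so its
Frobenius lower bound is below the minimax rate.  They leave the window
between $1/\sqrt{\log N}$ and $\sqrt{\log N}$ open.  Trading time for signal
strength by enumerating small subsets is familiar from planted clique
\citep{alon1998} and sparse principal components \citep{ding2024}.  Our
version needs no minimum signal and no low-rank structure.

\paragraph{Low-degree bounds.}
The submatrix estimation bounds of \citet{schramm2022} and \citet{sohn2025}
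require entries below the noise level.  A gap in Frobenius risk requires
entries far above it.  \citet{dhawan2025} treat strong signals in sparse
graphs, but for detection.  We combine the Jensen step of \citet{schramm2022}
and the overlap formula in \citet{kunisky2019} with a comparison of polynomial
norms under the planted and null laws.  The comparison is related in spirit to
the almost orthonormal bases of \citet{carpentier2025}.

Section~\ref{sec:model} gives the model and the estimator.
Sections~\ref{sec:upper}--\ref{sec:biclique} state the upper bound, the
low-degree bound, and the two reductions.  Proofs are in the appendices.

\section{MODEL AND METHODS}
\label{sec:model}

\subsection{Shared and Outside Tasks}

Task $t\in\{1,\ldots,T\}$ supplies $y^{(t)}=X^{(t)}\beta^{*(t)}+e^{(t)}$ with
$X^{(t)}\in\mathbb R^{n\times p}$.  If sample sizes differ, read $n$ as the
smallest one.  We use the sampling assumption of \citet{li2026}.

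\begin{assumption}[Gaussian tasks]
\label{ass:design}
All design rows and errors are independent.  In task $t$, rows are
$N(0,\Sigma_t)$ with $c_0I\preceq\Sigma_t\preceq C_0I$, and errors are
$N(0,\sigma_t^2)$ with $0<\sigma_t\le\sigma$.
\end{assumption}

Constants in $\lesssim$ depend only on the fixed numbers $0<c_0\le C_0$.  Let
$1\le s\le p$ and $1\le q<T/2$.  There are unknown sets $S$ of $s$ predictors
and $Q$ of $q$ outside tasks such that
\[
 \beta^{*(t)}=\beta_0^*+\delta^{*(t)},\qquad
 \Delta^*=[\delta^{*(1)},\ldots,\delta^{*(T)}]
 \text{ vanishes outside }S\times Q.
\]
Neither $\beta_0^*$ nor the entries of $\Delta^*$ on $S\times Q$ are
restricted.  For an estimate $\widehat B$ with columns $\widehat\beta^{(t)}$,
the outside-task error is
\[
 \err(\widehat B)=\frac1q\sum_{t\in Q}
 \|\widehat\beta^{(t)}-\beta^{*(t)}\|_2^2 .
\]

\subsection{The Pairwise-Fusion Benchmark}

Pairwise fusion, $\widehat B_{\rm P}$, minimizes
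\[
 \frac1{2nT}\sum_t\|y^{(t)}-X^{(t)}\beta^{(t)}\|_2^2
 +\lambda\sum_{t<u}\|\beta^{(t)}-\beta^{(u)}\|_1,
 \qquad \lambda^2=C\frac{\sigma^2\log(epT)}{nT^4}.
\]
Suppose that, with sufficiently large constants,
\begin{equation}
\label{eq:conditions}
 T\gtrsim q\sqrt s,\qquad n\gtrsim sq\log(epT),\qquad nT\gtrsim pq\sqrt s .
\end{equation}
Theorem~4.1 of \citet{li2026} states that, with probability at least
$1-(pT)^{-2}$, all columns of $\widehat B_{\rm P}$ outside $Q$ equal one
vector $\widetilde\beta$, and
\begin{align}
 \|\widetilde\beta-\beta_0^*\|_2^2
 &\lesssim\frac{\sigma^2}{nT}
   \left\{p+\log T+\frac{sq^2}T\log(epT)\right\},
 \label{eq:pilot}\\
 \err(\widehat B_{\rm P})
 &\lesssim\frac{\sigma^2}n\left\{s\log(epT)+\frac{p+\log T}T\right\}.
 \label{eq:benchmark}
\end{align}

\subsection{Seeded Group Lasso}
\label{sec:estimator}

Fix an integer $1\le b\le q$ and put
\begin{equation}
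\label{eq:rate}
 \rate_b=\frac{\sigma^2}n
 \left\{s+\frac sb\log\frac{ep}s+\log T+\frac pT\right\}.
\end{equation}
The estimator guesses $b-1$ outside tasks, called a \emph{seed}, and fits each
task jointly with that seed.  Split every task into four folds of size
$m=\lfloor n/4\rfloor$, one for each step below.  In Steps 2--4,
$\bar X^{(t)}$ and $\bar y^{(t)}$ denote $X^{(t)}/\sqrt m$ and
$(y^{(t)}-X^{(t)}\widetilde\beta)/\sqrt m$ on the fold in use.  The norm
$\|G\|_{2,1}$ is the sum of the Euclidean norms of the rows of $G$.

\begin{enumerate}
\item \emph{Pool.}  Run pairwise fusion and let $\widetilde\beta$ be its most
frequent column.

\item \emph{Fit small groups.}  For each set $U$ of $b-1$ or $b$ tasks, let
$\widehat\Delta^U$ minimize, over $G=[g^{(t)}:t\in U]$,
\[
 \frac12\sum_{t\in U}\|\bar y^{(t)}-\bar X^{(t)}g^{(t)}\|_2^2
 +\nu\|G\|_{2,1},\qquad \nu^2=C_1b\rate_b/s .
\]
For a seed $U_0$ of size $b-1$ and any task $t$, obtain $g_{U_0}^{(t)}$ from
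column $t$ of $\widehat\Delta^{U_0\cup\{t\}}$ by keeping its $s$ entries of
largest magnitude.

\item \emph{Choose a seed.}  For a set $Q'$ of $q$ tasks, let $G_{U_0,Q'}$
have columns $g_{U_0}^{(t)}$ on $Q'$ and zero elsewhere.  Let $\widehat G$
minimize $\sum_t\|\bar y^{(t)}-\bar X^{(t)}g^{(t)}\|_2^2$ over these matrices.

\item \emph{Test each task.}  With $\tau^2=C_2\rate_b$, set
$\widehat\beta^{(t)}=\widetilde\beta+\widehat g^{(t)}$ if
$\langle\bar y^{(t)},\bar X^{(t)}\widehat g^{(t)}\rangle
>\tau\|\bar X^{(t)}\widehat g^{(t)}\|_2$, and
$\widehat\beta^{(t)}=\widetilde\beta$ otherwise.
\end{enumerate}

Call the result $\widehat B_b$.  For a given seed, the best $Q'$ consists of
the $q$ tasks whose residual sums of squares decrease most, so it is found by
sorting.  The main cost is at most $2T^b$ Group Lasso fits.

\section{REMOVING THE LOGARITHM}
\label{sec:upper}

\begin{theorem}[Seeded Group Lasso]
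\label{thm:upper}
Let Assumption~\ref{ass:design} and \eqref{eq:conditions} hold, and take
$C_1,C_2$ sufficiently large.  For each $1\le b\le q$, with probability at
least $1-2T^{-2}$, every column of $\widehat B_b$ outside $Q$ equals
$\widetilde\beta$, the bound \eqref{eq:pilot} holds, and
\[
 \err(\widehat B_b)\lesssim\rate_b .
\]
\end{theorem}

Appendix~\ref{app:upper} contains the proof.

\begin{remark}[The minimax rate]
\label{rem:minimax}
Three terms of $\rate_q$ are classical lower bounds for any estimator.  The
term $s$ remains when $S$, $Q$, and $\beta_0^*$ are known.  The term
$(s/q)\log(ep/s)$ arises when just one task has a sparse departure
\citep{raskutti2011}.  The term $p/T$ arises when all tasks are equal.  Hence
$\rate_q$ is the minimax rate whenever $s\ge\log T$.  It is already reached at
$b=\min\{q,\lceil\log(ep/s)\rceil\}$, with $T^{O(\log(ep))}$ fits.
\end{remark}

\section{A MATCHING LOW-DEGREE LOWER BOUND}
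\label{sec:lower}

We say that $\widehat B$ has \emph{degree $D$} if, for each $t$, the entries
of $\widehat\beta^{(t)}$ are polynomials of degree at most $D$ in the designs
$\{X^{(u)}:u\ne t\}$.  Their coefficients may be arbitrary measurable
functions of $X^{(t)}$ and of all responses.  This class contains every
degree-$D$ polynomial of the data.  Even at $D=0$, it contains every method
that fits the tasks separately.

\subsection{A Two-Cluster Family}
\label{sec:family}

Let $0<\mu^2\le2n/s$ and $a=\mu/\sqrt{2n}$.  Draw $S$ and $Q$ independently
and uniformly.  Generate each observation of task $t$ from independent
$\zeta\sim N(0,1)$ and $\xi\sim N(0,I_p)$ by
\begin{equation}
\label{eq:family}
 y=\sigma\zeta,\qquad x=a\zeta\,\one\{t\in Q\}\one_S+\xi .
\end{equation}
A shared task has coefficient zero.  An outside task has
\[
 \Sigma_t=I+a^2\one_S\one_S^\top,\qquad
 \sigma_t^2=\frac{\sigma^2}{1+sa^2},\qquad
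 \beta^{*(t)}=\alpha\one_S,\qquad\alpha=\frac{\sigma a}{1+sa^2}.
\]
Since $sa^2\le1$, Assumption~\ref{ass:design} holds with $c_0=1$ and $C_0=2$.
The zero estimator has error $s\alpha^2\ge\sigma^2s\mu^2/(8n)$.

\subsection{The Degree Threshold}

Write $\ell_p=\log(p/s^2)$ and $\ell_T=\log(1+T/q^2)$.

\begin{theorem}[Degree needed for estimation]
\label{thm:lower}
Consider the family \eqref{eq:family}, with expectations that include the draw
of $(S,Q)$.

\emph{(i)} If $\mu^2\le\ell_p/(2+4D/\ell_T)$, then every estimator of degree
$D$ satisfies
\[
 \E\,\err(\widehat B)\ge
 s\alpha^2\left\{1-11(s^2/p)^{1/4}-Te^{-n/8}\right\}.
\]

\emph{(ii)} Fix $\gamma\in(0,1)$.  Let $p=T=N\to\infty$, $s=q\ge N^\gamma$,
and $40/\gamma\le\mu^2\le\log N$.  Some estimator of degree
$2000\log^2N/(\gamma\mu^2)$ has $\E\,\err(\widehat B)=o(s\alpha^2)$.
\end{theorem}

Appendix~\ref{app:lower} contains the proof.  Taking the largest $\mu$ allowed
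in part (i) gives a worst-case bound.

\begin{corollary}[Worst-case risk at degree $D$]
\label{cor:lower}
There are universal $c,C>0$ with the following property.  If $p\ge Cs^2$ and
$n\ge s\log p+24\log T$, then every estimator of degree $D$ satisfies
\begin{equation}
\label{eq:lower}
 \sup\E\,\err(\widehat B)\ge
 c\,\frac{\sigma^2s}n\cdot\frac{\log(p/s^2)}{1+D/\log(1+T/q^2)},
\end{equation}
where the supremum is over the model of Section~\ref{sec:model} with $c_0=1$
and $C_0=2$.
\end{corollary}

\begin{remark}[How the bounds match]
Let $\log T\le s\le p^{1/2-\gamma}$ and $q\le T^{1/2-\gamma}$, with $p$ large.
At $D=b\log T$, the right side of \eqref{eq:lower} has order
$\sigma^2s\log(p)/(bn)$, with constants depending on $\gamma$.  Together with
Remark~\ref{rem:minimax}, this gives a lower bound of order $\rate_b$ for
every $b\le q$.  If also $\log p\asymp\log T$, no estimator of degree
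$O(\log(pT))$ improves the order of \eqref{eq:benchmark}.

The comparison pairs degree $D$ with about $e^D$ fits, and an expected-risk
lower bound with a high-probability upper bound.  Part (ii) gives a match
within the polynomial class itself.  For
$N^\gamma\le s=q\le N^{1/2-\gamma}$ and $1\ll\mu^2\ll\log N$, the degree
needed to improve on the zero estimator has order exactly $\log^2N/\mu^2$.
\end{remark}

\section{EQUIVALENCE WITH SPARSE PLANTED BICLIQUE}
\label{sec:biclique}

We now allow any randomized algorithm.  Real arithmetic, Gaussian and uniform
sampling, and evaluation of elementary functions, the normal distribution
function, and its inverse have unit cost.

An instance of $\PB(N,k,\rho)$ is an $N\times N$ matrix of independent
Bernoulli$(\rho)$ entries in which a uniformly chosen $k\times k$ block
$S\times Q$ is set to one.  To \emph{solve} the problem is to return $(S,Q)$
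with probability tending to one.  For a large fixed $k$ and $\rho=N^{-\eta}$
with $\eta\le1$, enumerating $O(1/\eta)$ columns does this in time
$N^{O(1/\eta)}$.

We also use the \emph{matrix model}: $Y=\Theta+Z\in\mathbb R^{N\times N}$,
where $Z$ is standard Gaussian and $\Theta$ is an arbitrary matrix supported
on some $k\times k$ block.  This is the outside-task problem with orthogonal
designs, unit noise, and known $\beta_0^*$.

\begin{theorem}[Better estimation finds bicliques]
\label{thm:reduction}
Let $N\to\infty$, $\rho\to0$, $k<N/2$, and $k\log(1/\rho)\ge5\log N$.  Put
\[
 \mu^2=\frac{\log^2(1/\rho)}{16\log(k/\rho)} .
\]
Take $p=T=N$, $s=q=k$, $n\ge4k\log(1/\rho)$, $c_0=1$, and $C_0=2$.  Suppose an
estimator has $\err(\widehat B)\le\sigma^2k\mu^2/(128n)$ with probability at
least $\pi$ throughout the model of Section~\ref{sec:model}.  Then one call to
it and $O(nN^2+N^3)$ further operations recover the block in $\PB(N,k,\rho)$
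with probability at least $\pi-o(1)$.  In the matrix model, the same holds
with $O(N^3)$ further operations for an estimator with
$\|\widehat\Theta-\Theta\|_F^2\le k^2\mu^2/16$.
\end{theorem}

At $\rho=N^{-\eta}$ with $\eta\le1/2$, we have $\mu^2\ge\eta\log(N)/32$ for
$k\le N^\eta$, and $\mu^2\ge\eta^2\log(N)/16$ for $k\le\sqrt N$.

For the converse, we turn a solver for all-ones blocks of one fixed size into
an estimator for arbitrary blocks of all larger sizes up to $\sqrt N$.

\begin{theorem}[Finding bicliques gives better estimation]
\label{thm:converse}
Fix $\eta>0$, an integer $K$, and $\kappa\ge2$.  Suppose $\PB(N,K,N^{-\eta})$
can be solved in time $O(N^\kappa)$.  Then there are $k_0=k_0(\eta,K)$ and an
estimator for the matrix model, running in time $O(N^\kappa\log N)$ given $k$,
such that
\[
 \|\widehat\Theta-\Theta\|_F^2\le C\eta\,k^2\log N
\]
with probability tending to one, uniformly over $k_0\le k\le\sqrt N$ and
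$\Theta$.  The constant $C$ is universal.
\end{theorem}

\begin{corollary}[Equivalence]
\label{cor:equivalence}
The following statements are equivalent.  Constants in the running times may
depend on $\varepsilon$ or $\eta$.

\emph{(a)} There is $\kappa$ such that, for every $\varepsilon>0$, there are
$k_0$ and a matrix-model estimator with time $O(N^\kappa)$ whose squared
Frobenius error is at most $\varepsilon k^2\log N$ with probability tending to
one, uniformly over $k_0\le k\le\sqrt N$ and $\Theta$.

\emph{(b)} There is $\kappa$ such that, for every $\eta>0$, the problem
$\PB(N,K,N^{-\eta})$ can be solved in time $O(N^\kappa)$ for some fixed $K$.
\end{corollary}

Appendix~\ref{app:biclique} proves all three statements.

\begin{remark}[Consequence for regression]
Suppose (b) is false.  By Theorem~\ref{thm:reduction}, each $\kappa$ has a
constant $c_\kappa>0$ such that, for every large fixed $k$ and
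$n=\lceil Ck^2\log N\rceil$, no estimator with time $O(N^\kappa)$ attains
$\err\le c_\kappa\sigma^2k\log(N)/n$ with probability tending to one
throughout the model.  This is the order of \eqref{eq:benchmark}, whereas
$\rate_q$ is smaller by a factor of order $k$.  For growing $k$, the same
lower bound follows from hardness at that block size.

There is evidence against (b) in restricted models.  \citet{derezende2024}
show that bounded-coefficient Sherali--Adams proofs need size
$N^{\Omega(1/\eta)}$ to exclude even a clique of size $N^{1/67}$ at density
$N^{-\eta}$.  See also \citet{rossman2008} for constant-depth circuits.
\end{remark}

\begin{remark}[Large blocks are easy]
Some restriction near the square root is needed.  In the matrix model with
$k\ge\sqrt{N\log N}$, form two independent copies of the data as in
Appendix~\ref{app:converse}.  Keep the columns whose squared norm in the first
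copy exceeds $N+C\sqrt{N\log N}$.  By chi-square tail bounds, with high
probability no zero column is kept, and each discarded column of $\Theta$ has
squared norm $O(k)$.  Group Lasso on the kept columns of the second copy then
gives total error $O(k^2)$ \citep{lounici2011}.
\end{remark}

\section{DISCUSSION}

A common support removes the selection logarithm even when the tasks that use
it are hidden.  When the outside tasks and their predictors are both few, our
results indicate that this gain must be bought with computation.  Reducing the
error by a factor $b$ costs degree of order $b\log T$, and $2T^b$ convex fits
suffice.  The bound of \citet{li2026} lies at the inexpensive end of this
tradeoff.

Several limits should be kept in mind.  Theorem~\ref{thm:lower} is
unconditional, but reading degree as running time is a heuristic.  Hardness
for general algorithms is conditional, and we do not derive the sparse
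biclique hypothesis from the usual planted clique conjecture at density $1/2$.
The converse is proved only in the matrix model.  For $k$ much larger than
$1/\rho$, the reduction gives $\eta^2$ where the converse gives $\eta$.
Finally, the hard regression family uses the task-specific covariances and
noise levels allowed by Assumption~\ref{ass:design}, and our estimator is
tuned with $s$, $q$, and $\sigma$.

\appendix

\section{PROOF OF THE UPPER BOUND}
\label{app:upper}

The main point is that a random seed inside $Q$ serves the remaining outside
tasks well on average, whatever their departures are.

\subsection{Two Ingredients}

Put $h=\beta_0^*-\widetilde\beta$.  By \eqref{eq:conditions},
$sq^2\lesssim T^2$.  Also $\log(epT)\le p/T+2\log T$.  Hence \eqref{eq:pilot}
gives $\|h\|_2^2\lesssim\rate_b$, except with probability $(pT)^{-2}$.  We
condition on a first fold for which \eqref{eq:pilot} holds.  On each later
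fold,
\[
 \bar y^{(t)}=\bar X^{(t)}\delta^{*(t)}+w^{(t)},\qquad
 w^{(t)}=\bar X^{(t)}h+e^{(t)}/\sqrt m .
\]
For a matrix $V$ with columns $v^{(t)}$, write
$F(V)^2=\sum_t\|\bar X^{(t)}v^{(t)}\|_2^2$ on the fold in use.

\begin{lemma}[Design]
\label{lem:design}
Fix an integer $L\ge2$.  If $m\ge CL\{s\log(ep/s)+\log T\}$, then with
probability at least $1-T^{-2}/4$, on all three later folds and for all $t$,
\[
 \tfrac12\sqrt{c_0}\,\|v\|_2\le\|\bar X^{(t)}v\|_2\le2\sqrt{C_0}\,\|v\|_2
 \qquad\text{if }v=h\text{ or }\|v\|_0\le Ls .
\]
\end{lemma}

\begin{lemma}[Small groups]
\label{lem:groups}
Take $L$ and $C_1$ sufficiently large.  Given designs as in
Lemma~\ref{lem:design}, with probability at least $1-T^{-2}/4$, every set $U$
of $b-1$ or $b$ tasks satisfies
$\|\widehat\Delta^U-\Delta^*_U\|_F^2\le Cb\rate_b$.  Here $\Delta_U^*$ holds
the columns of $\Delta^*$ in $U$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:upper}}

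\begin{proof}
Condition \eqref{eq:conditions} covers the sample size in
Lemma~\ref{lem:design}.  Assume the conclusions of both lemmas.

\paragraph{Step 1: A good seed exists.}
Let $d(U,t)$ be the squared error of column $t$ of $\widehat\Delta^U$.
Counting pairs in two ways gives
\[
 \sum_{\substack{U_0\subseteq Q\\|U_0|=b-1}}\ \sum_{t\in Q\setminus U_0}
 d(U_0\cup\{t\},t)
 =\sum_{\substack{U\subseteq Q\\|U|=b}}\ \sum_{t\in U}d(U,t)
 \le\binom qb\,Cb\rate_b .
\]
Since $b\binom qb=(q-b+1)\binom q{b-1}$, the inner sum on the left is at most
$Cq\rate_b$ for some $U_0$.  The tasks in $U_0$ add at most $Cb\rate_b$.
Keeping the $s$ largest entries of a column at most doubles its distance to an
$s$-sparse vector.  Thus $G^\circ=G_{U_0,Q}$ satisfies
$\|G^\circ-\Delta^*\|_F^2\lesssim q\rate_b$.

\paragraph{Step 2: The selected seed is nearly as good.}
Condition on the first two folds and the third-fold designs.  There are at
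most $T^{2q}$ candidates $G$.  For $V=G-G^\circ$, the variable
$\sum_t\langle e^{(t)},\bar X^{(t)}v^{(t)}\rangle/\sqrt m$ is centered
Gaussian with variance at most $\sigma^2F(V)^2/m$.  With probability at least
$1-T^{-2}/4$, it is at most $C\sigma F(V)\sqrt{q\log(T)/m}$ for every
candidate.

Now take $V=\widehat G-G^\circ$.  It has at most $2q$ nonzero columns, each
$2s$-sparse.  Comparing residual sums of squares yields
\begin{align*}
 F(V)^2&\le2\sum_t\langle\bar X^{(t)}(\delta^{*(t)}-g^{\circ(t)})+w^{(t)},
                    \bar X^{(t)}v^{(t)}\rangle\\
 &\lesssim F(V)\left\{F(\Delta^*-G^\circ)+\sqrt q\,\|h\|_2
        +\sigma\sqrt{q\log(T)/m}\right\}.
\end{align*}
By Lemma~\ref{lem:design}, $\|V\|_F^2\lesssim q\rate_b$, and therefore
$\|\widehat G-\Delta^*\|_F^2\lesssim q\rate_b$.

\paragraph{Step 3: The final test pools exactly.}
The fourth fold is independent of $\widehat G$.  For large $C_2$, a union
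bound over tasks shows that, with probability at least $1-T^{-2}/4$,
\[
 |\langle w^{(t)},\bar X^{(t)}\widehat g^{(t)}\rangle|
 \le\tau\|\bar X^{(t)}\widehat g^{(t)}\|_2\qquad\text{for all }t .
\]
Every shared task then fails the test and receives $\widetilde\beta$.  If an
outside task fails it, then
$\langle\bar X^{(t)}\delta^{*(t)},\bar X^{(t)}\widehat g^{(t)}\rangle
\le2\tau\|\bar X^{(t)}\widehat g^{(t)}\|_2$, so
\[
 \|\bar X^{(t)}\widehat g^{(t)}\|_2
 \le\|\bar X^{(t)}(\widehat g^{(t)}-\delta^{*(t)})\|_2+2\tau .
\]
This gives
$\|\delta^{*(t)}\|_2\lesssim\|\widehat g^{(t)}-\delta^{*(t)}\|_2+\tau$.
Whatever the outcome of the test,
\[
 \|\widehat\beta^{(t)}-\beta^{*(t)}\|_2
 \lesssim\|\widehat g^{(t)}-\delta^{*(t)}\|_2+\tau+\|h\|_2 .
\]
Square and average over $Q$.  The failure probabilities sum to at most
$2T^{-2}$.
\end{proof}

\subsection{Proofs of the Two Ingredients}

Both arguments are standard for Group Lasso.

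\begin{proof}[Proof of Lemma~\ref{lem:design}]
The singular values of an $m\times d$ standard Gaussian matrix lie within
$\sqrt d+x$ of $\sqrt m$ with probability at least $1-2e^{-x^2/2}$
\citep{davidson2001}.  Take $x=\sqrt m/4$.  Apply this, after whitening, to
the direction $h$ and to each of at most $(ep/s)^{Ls}$ supports of size
$\min\{p,Ls\}$.  Finish with a union bound over tasks and folds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:groups}]
Let $W$ have columns $\bar X^{(t)\top}w^{(t)}$ for $t\in U$, and let $W_J$ be
its restriction to a set $J$ of $s$ rows.  The contribution of $h$ to $W_J$
has norm at most $4C_0\sqrt b\,\|h\|_2$.  The contribution of the errors is
Gaussian, with dimension at most $sb$ and covariance at most
$(4C_0\sigma^2/m)I$.  A union bound over at most $2T^b(ep/s)^s$ pairs $(U,J)$
gives, with the stated probability,
\[
 \max_{U,J}\|W_J\|_F^2\lesssim b\|h\|_2^2
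 +\frac{\sigma^2}m\{sb+s\log(ep/s)+b\log T\}\lesssim b\rate_b .
\]
For large $C_1$, this maximum is at most $\nu^2s/4$.

Put $H=\widehat\Delta^U-\Delta_U^*$.  Sort its rows by decreasing norm and cut
them into blocks of $l$ rows.  The Frobenius norms of all blocks after the
first sum to at most $\|H\|_{2,1}/\sqrt l$.  The choices $l=s$ and $l=Ls$ give
\[
 \langle W,H\rangle\le\frac\nu2\{\sqrt s\,\|H\|_F+\|H\|_{2,1}\},\qquad
 F(H)\ge c\|H\|_F-\frac{C\|H\|_{2,1}}{\sqrt{Ls}},
\]
where $c$ and $C$ do not depend on $L$.  Optimality gives
\[
 \tfrac12F(H)^2\le\langle W,H\rangle+2\nu\sqrt s\,\|H\|_F-\nu\|H\|_{2,1}.
\]
Hence $F(H)^2+\nu\|H\|_{2,1}\le5\nu\sqrt s\,\|H\|_F$.  In particular,
$\|H\|_{2,1}\le5\sqrt s\,\|H\|_F$, so $F(H)\ge c\|H\|_F/2$ for large $L$.  It
follows that $\|H\|_F^2\lesssim\nu^2s\lesssim b\rate_b$.
\end{proof}

\section{PROOF OF THE DEGREE THRESHOLD}
\label{app:lower}

\subsection{Two Ingredients}

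The first lemma bounds low-degree estimation error through the overlap of two
draws from the prior.  It allows dependent coordinates, so we can apply it to
a posterior distribution.

\begin{lemma}[Overlap criterion]
\label{lem:overlap}
Let $(M,x)$ be a finitely supported pair of random vectors and $(M',x')$ an
independent copy.  Let $Y=M+Z$ with independent standard Gaussian $Z$.
Suppose $r=\langle M,M'\rangle\ge0$ and $\langle x,x'\rangle\ge0$, and put
$\Psi=\exp(2\sqrt{2Dr})$.  If $\E[\Psi\one\{r>0\}]\le1/4$, then every
vector-valued polynomial $f$ of degree at most $D$ satisfies
\[
 \E\|f(Y)-x\|_2^2\ge\E\|x\|_2^2-4\,\E[\langle x,x'\rangle\Psi].
\]
\end{lemma}

\begin{lemma}[Random intersections]
\label{lem:intersection}
Let $A$ be the intersection size of two independent uniform $s$-subsets of a
$p$-set, and put $\theta=s^2/p$.  For $z\ge1$,
\[
 \E z^A\le e^{(z-1)\theta},\qquad \E[Az^A]\le z\theta e^{(z-1)\theta}.
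\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:lower}}

Take $\sigma=1$.  The responses are independent of $(S,Q)$.  Given them,
\begin{equation}
\label{eq:conditional}
 X^{(u)}=a\one\{u\in Q\}\,y^{(u)}\one_S^\top+\Xi^{(u)},
\end{equation}
with independent standard Gaussian matrices $\Xi^{(u)}$.

\begin{proof}[Proof of part (i)]
We have
$\E\,\err(\widehat B)=T^{-1}\sum_t
\E[\|\widehat\beta^{(t)}-\alpha\one_S\|_2^2\mid t\in Q]$, so it suffices to
treat one $t$.

\paragraph{Step 1: Condition on the target task.}
Condition on $t\in Q$ and on the responses.  With probability at least
$1-Te^{-n/8}$, all responses have $\|y^{(u)}\|_2^2\le2n$; assume this.  Let
$M$ collect the means in \eqref{eq:conditional} for $u\ne t$.  For two draws
$(S,Q)$ and $(S',Q')$, put $A_1=|S\cap S'|$ and $A_2=|Q\cap Q'|-1$.  Then
$0\le\langle M,M'\rangle\le\mu^2A_1A_2$.

Next condition on $X^{(t)}$, and define
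\[
 \Gamma=\E\bigl[A_1\exp(2\mu\sqrt{2DA_1A_2})\bigm|X^{(t)}\bigr],
\]
where the two draws are independent under the posterior.  Apply
Lemma~\ref{lem:overlap} with $x=\one_S$ and $f=\widehat\beta^{(t)}/\alpha$.
Since $r>0$ forces $A_1\ge1$, both expectations involving $\Psi$ are at most
$\Gamma$.  The conditional risk is therefore at least
$s\alpha^2(1-\min\{1,4\Gamma\})$.

\paragraph{Step 2: Return from the posterior to the prior.}
Let $L_S$ be the likelihood ratio of $X^{(t)}$ against a standard Gaussian
matrix, and let $\E_0$ denote expectation under the latter.  Then
$\E_0L_SL_{S'}\le e^{\mu^2A_1}$.  Write $\bar L$ for the prior average of
$L_S$.  Bayes' formula gives
\[
 \E_0[\bar L^2\Gamma]
 \le\E\bigl[A_1\exp(\mu^2A_1+2\mu\sqrt{2DA_1A_2})\bigr].
\]
The right side uses the prior, under which $A_1$ and $A_2$ are independent.
By the arithmetic--geometric mean inequality and the condition on $\mu$,
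\[
 \mu^2A_1+2\mu\sqrt{2DA_1A_2}
 \le\mu^2(1+2D/\ell_T)A_1+\ell_TA_2\le\tfrac12\ell_pA_1+\ell_TA_2 .
\]
The variable $A_2$ comes from $(q-1)$-subsets of $T-1$ tasks, and
$(q-1)^2/(T-1)\le q^2/T$.  With $\omega=s/\sqrt p\le1$,
Lemma~\ref{lem:intersection} gives $\E e^{\ell_TA_2}\le e$ and
$\E[A_1e^{\ell_pA_1/2}]\le e\omega$.  Hence
$\E_0[\bar L^2\Gamma]\le e^2\omega$.

\paragraph{Step 3: Average over the target design.}
The actual law of $X^{(t)}$ has density $\bar L$ relative to the null law.  It
thus gives the event $\{\bar L<z\}$ probability at most $z$, and
\[
 \E\min\{1,4\Gamma\}
 \le z+4\,\E_0[\bar L\Gamma\one\{\bar L\ge z\}]
 \le z+4e^2\omega/z .
\]
At $z=2e\sqrt\omega$, the right side is $4e\sqrt\omega\le11(s^2/p)^{1/4}$.
\end{proof}

\begin{proof}[Proof of part (ii)]
Write $k=s=q$.  Since $n\ge k\mu^2/2\ge N^\gamma$, all responses have
$\|y^{(u)}\|_2^2\ge n/2$ with probability $1-o(1)$.  Return zero if this
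fails, and otherwise condition on the responses.

\paragraph{Step 1: Transform the entries.}
The variables $Y_{ju}=(X^{(u)\top}y^{(u)})_j/\|y^{(u)}\|_2$ are independent
unit-variance Gaussians given $(S,Q)$.  Their mean is
$\mu_u=a\|y^{(u)}\|_2\ge\mu/2$ on $S\times Q$ and zero elsewhere.  Let
$d=\lfloor\gamma\mu^2/40\rfloor\ge1$ and $\psi_{ju}=H_d(Y_{ju})/\mu_u^d$,
where $H_d$ is the monic Hermite polynomial.  The identity
$H_d(z+\mu_u)=\sum_i\binom di\mu_u^{d-i}H_i(z)$ gives
\[
\begin{array}{lll}
 \E\psi_{ju}=1,&
 \E\psi_{ju}^2=\sum_i\binom di^2i!\,\mu_u^{-2i}
   \le e^{d^2/\mu_u^2}\le e^{\gamma d/10}&\text{on }S\times Q,\\[3pt]
 \E\psi_{ju}=0,&
 \E\psi_{ju}^2=d!\,\mu_u^{-2d}\le e^{-d}&\text{elsewhere}.
\end{array}
\]

\paragraph{Step 2: Sum over small blocks.}
Let $b=\lceil4\log(N)/d\rceil$, so $4\log N\le bd\le5\log N$.  For each
$b\times b$ block containing row $j$, multiply its entries of $\psi$.  Let
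$f_j$ be the sum of these products divided by $\binom{k-1}{b-1}\binom kb$.
Then $\E f_j=\one\{j\in S\}$, and $f_j$ has degree
$db^2\le2000\log^2N/(\gamma\mu^2)$.

Group the blocks by their sets of rows outside $S$ and columns outside $Q$.
Two products are orthogonal unless they use the same entries outside
$S\times Q$, so different groups are orthogonal.  For large $N$, each group
has at most $2\binom{k-1}{b-1}\binom kb$ blocks.

A block with $i$ such rows and $l$ such columns has at least $b(i+l)/2$
entries outside $S\times Q$.  Each column of $Q$ common to two blocks
contributes at most $e^{\gamma db/10}\le\sqrt k$ to the expected product.  By
Lemma~\ref{lem:intersection}, the average over one group has second moment at
most $N^{-2(i+l)}e^{b^2/\sqrt k}$.

There are at most $N^{i+l}$ groups of type $(i,l)$.  The group of type $(0,0)$
exists only for $j\in S$, and its average enters $f_j$ with weight one and has
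mean one.  Therefore
\[
 \operatorname{Var}f_j\le(e^{b^2/\sqrt k}-1)\one\{j\in S\}+O(1/N).
\]
The sum over $j$ is $o(k)$.  Take $\widehat\beta^{(t)}=\alpha f$ for all $t$.
\end{proof}

\subsection{Proofs of the Two Ingredients}

\begin{proof}[Proof of Lemma~\ref{lem:overlap}]
Let $g$ be coordinate $j$ of $f$, and write $\|g\|^2=\E g(Z)^2$.  Tensors
carry the Euclidean norm.  The Hermite expansion of $g$ gives
\[
 \E\|\nabla^dg(Z)\|_2^2\le D^d\|g\|^2,\qquad
 \|g\|^2=\sum_{d\le D}\frac{\|\E\nabla^dg(Z)\|_2^2}{d!}.
\]
Put $\bar g(z)=\E g(z+M)$.  By Taylor's formula,
$\bar g-g=\sum_{d\ge1}\langle\nabla^dg,\E M^{\otimes d}\rangle/d!$, and
$\|\E M^{\otimes d}\|_2^2=\E r^d$.  Cauchy--Schwarz with weights $2^{-d}$
gives
\[
 \|\bar g-g\|\le\|g\|\sum_{d\ge1}\frac{(D^d\,\E r^d)^{1/2}}{d!}
 \le\|g\|\left\{\E\sum_{d\ge1}\frac{(2Dr)^d}{(d!)^2}\right\}^{1/2}
 \le\frac{\|g\|}2 .
\]
The last step uses $\sum_dz^d/(d!)^2\le e^{2\sqrt z}$ and the hypothesis.  By
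Jensen's inequality, $\E g(Y)^2\ge\|\bar g\|^2\ge\|g\|^2/4$.

Taylor's formula and Cauchy--Schwarz also give
\[
 \E[x_jg(Y)]=\sum_{d\le D}
 \frac{\langle\E\nabla^dg(Z),\E[x_jM^{\otimes d}]\rangle}{d!}
 \le\|g\|\,\chi_j,\qquad
 \chi_j^2=\sum_{d\le D}\frac{\E[x_jx_j'r^d]}{d!}.
\]
Consequently,
\[
 \E\{g(Y)-x_j\}^2\ge\E x_j^2-2\chi_j\|g\|+\|g\|^2/4\ge\E x_j^2-4\chi_j^2 .
\]
Sum over $j$.  Since $d!\le D^d$ for $1\le d\le D$, we have
$\sum_{d\le D}r^d/d!\le\Psi$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:intersection}]
We have $\E\binom Ai\le\binom si(s/p)^i\le\theta^i/i!$.  Insert this in
$z^A=\sum_i\binom Ai(z-1)^i$ and in the derivative of this identity with
respect to $z$.
\end{proof}

\section{PROOFS OF THE TWO REDUCTIONS}
\label{app:biclique}

\subsection{Proof of Theorem~\ref{thm:reduction}}

\begin{proof}
Let $G$ be the biclique instance.  We may assume $\rho\le1/64$.

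\paragraph{Step 1: Make the entries Gaussian.}
We use the entrywise map of \citet{ma2015a}, called a rejection kernel by
\citet{brennan2018}, at density $\rho$.  Let $z=2\sqrt{\log(k/\rho)}$.  Then
$\mu z=\frac12\log(1/\rho)$ and $\mu^2\le\frac1{16}\log(1/\rho)$.  With
$\varphi$ and $\Phi$ the standard normal density and distribution function,
set
\[
 f_1(x)=\frac{\varphi(x-\mu)\one\{x\le\mu+z\}}{\Phi(z)},\qquad
 f_0=\frac{\varphi-\rho f_1}{1-\rho}.
\]
Since $f_1/\varphi\le2e^{\mu z+\mu^2/2}\le2\rho^{-17/32}\le1/\rho$, both are
densities.  Draw $Y_{jt}$ from $f_{G_{jt}}$ independently.  Rejection sampling
takes constant expected time per entry, so stopping after $N^3$ trials in
total fails with probability $o(1)$.

Given $(S,Q)$, entries outside $S\times Q$ are exactly $N(0,1)$.  The law of
$Y$ is within total variation $k^2e^{-z^2/2}=\rho^2$ of that of
$\mu\one_S\one_Q^\top+Z$.

\paragraph{Step 2: Make regression tasks.}
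For each $t$, draw $\zeta_t\sim N(0,I_n)$ and a standard Gaussian
$n\times N$ matrix $\Xi_t$.  Stop if some $\|\zeta_t\|_2^2>2n$, which has
probability at most $Ne^{-n/8}=o(1)$.  Otherwise, with $Y_t$ column $t$ of
$Y$, put
\[
 y^{(t)}=\sigma\zeta_t,\qquad
 X^{(t)}=\frac{\zeta_tY_t^\top}{\sqrt{2n}}
   +\left(I-\frac{\zeta_t\zeta_t^\top}{2n}\right)^{1/2}\Xi_t .
\]
The square root is a rank-one update of $I$, so each task costs $O(nN)$.  If
$Y=\mu\one_S\one_Q^\top+Z$, then given $\zeta_t$ the matrix $X^{(t)}$ has mean
$a\one\{t\in Q\}\zeta_t\one_S^\top$ and independent standard Gaussian noise.
The output is thus within total variation $o(1)$ of \eqref{eq:family}.

Run the estimator and let $J_t=\{j:\widehat\beta_j^{(t)}>\alpha/2\}$.  With
probability at least $\pi-o(1)$, its error is at most $k\alpha^2/16$.  Then
$|J_t\triangle S|\le k/4$ for some $t\in Q$.  In the matrix model, apply the
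estimator to $Y$ and threshold at $\mu/2$ to reach the same conclusion.

\paragraph{Step 3: Recover the block.}
Two further events have probability $1-o(1)$.  First, every column of $G$
outside $Q$ has fewer than $k/2$ ones in the rows $S$.  The failure
probability is at most $N2^k\rho^{k/2}\le N\rho^{k/3}\le N^{-2/3}$.  Second,
$S\times Q$ is the only all-ones $k\times k$ block.  A competitor with $i$ new
rows and $l$ new columns has at least $k(i+l)/2$ unplanted entries.  The
expected number of competitors is thus at most
$\sum_{i+l\ge1}(kN\rho^{k/2})^{i+l}=O(N^{-1/2})$.

For each $t$, let $Q_t$ be the set of columns with at least $3k/4$ ones in the
rows $J_t$.  Let $S_t$ be the set of rows that are all ones on $Q_t$.  For the
good $t$ of Step 2, $(S_t,Q_t)=(S,Q)$.  By uniqueness, any pair with
$|S_t|=|Q_t|=k$ is correct, so we return the first such pair.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:converse}}
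\label{app:converse}

We use bipartite supersaturation \citep{erdos1983} in the following form.  For
each $\eta>0$ and $K$, there are $k_0\ge\max\{4,K\}$ and $c_1>0$ such that any
$k\times k$ binary matrix with $k\ge k_0$ and at least $\eta k^2$ ones has at
least $c_1k^{2K}$ all-ones $K\times K$ blocks.  Calling a solver on random
subgraphs is also used for planted clique by \citet{hirahara2023}.

\begin{proof}
With a fresh standard Gaussian matrix $Z'$, the matrices $(Y\pm Z')/\sqrt2$
are independent, with mean $\Theta/\sqrt2$ and unit noise.  At the cost of a
factor two, we may therefore assume two independent observations $Y^{(1)}$ and
$Y^{(2)}$ of $\Theta$.  Let $S\times Q$ be a $k\times k$ block containing its
support.  Put
\[
 m=\lfloor N/k\rfloor,\qquad J=\lceil k\log N\rceil,\qquad
 \lambda=\sqrt{2\eta\log N}.
\]
All $o(\cdot)$ terms below are uniform in $k$ and $\Theta$.

\paragraph{Step 1: List candidate rows and columns.}
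Choose $z$ with $1-\Phi(z)=m^{-\eta}$, so that $z\le\lambda$.  Let
$G_{jt}=\one\{Y^{(1)}_{jt}>z\}$.  Repeat the following $J$ times.  Sample $m$
rows and $m$ columns without replacement, in random order.  Run the solver on
that submatrix of $G$, stopping at its time limit.  If it returns $K$ rows and
$K$ columns, add them to lists $\widehat S$ and $\widehat Q$.  Then do the same
with $-Y^{(1)}$.  Each list has at most $2KJ$ members, and the time is
$O(Jm^\kappa+N^2)=O(N^\kappa\log N)$.

\paragraph{Step 2: The lists cover most large entries.}
Condition on the restriction $H$ of $G$ to $S\times Q$.  Call a row of $H$
\emph{rich} if it meets at least $c_1k^{2K-1}$ all-ones $K\times K$ blocks of
$H$.  Fewer than $c_1k^{2K}$ such blocks lie within the other rows.  By
supersaturation, those rows hold fewer than $\eta k^2$ ones.  Define rich
columns in the same way.

For large $N$, the sampled rows meet $S$ in a given $K$-subset with
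probability
\[
 \prod_{i=0}^{K-1}\frac{m-i}{N-i}\prod_{i=0}^{k-K-1}\frac{N-m-i}{N-K-i}
 \ge(2k)^{-K}(1-2/k)^k\ge\frac{(2k)^{-K}}{16},
\]
where we used $4\le k\le\sqrt N$.  Fix a rich row $j$.  Let $\mathcal A_j$ be
the event that one sample meets $S\times Q$ in exactly an all-ones $K\times K$
block containing row $j$.  It depends only on $H$ and the sampling, and
$\Pr(\mathcal A_j\mid G)=\Pr(\mathcal A_j\mid H)\ge c_2/k$ with
$c_2=c_2(\eta,K)>0$.

Given $H$ and $\mathcal A_j$, the block has a uniform position in the sample,
and all other sampled entries are independent Bernoulli$(m^{-\eta})$.  The
sample therefore has exactly the law $\PB(m,K,m^{-\eta})$.  Since
$m\ge\lfloor\sqrt N\rfloor$, the solver fails with probability $o(1)$.  By
Markov's inequality, its failure probability given $G$ and $\mathcal A_j$ is
at most $1/2$, except for a set of $G$ with probability $o(1)$ given $H$.  The
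repetitions are independent given $G$.  Hence
\[
 \Pr(j\notin\widehat S\mid H)\le o(1)+e^{-c_2J/(2k)}=o(1),
\]
and the same holds for rich columns.

An entry with $\Theta_{jt}>2\lambda$ is a one of $H$ except with probability
$N^{-\eta}$.  Such an entry can miss $\widehat S\times\widehat Q$ in three
ways: it is a zero of $H$, it is a one whose row or column is not rich, or it
has a rich row or column that is unlisted.  The second case covers at most
$2\eta k^2$ entries.  The other two have expected count $o(k^2)$.  Negative
entries are treated by symmetry.  With probability $1-o(1)$, at most
$5\eta k^2$ entries with $|\Theta_{jt}|>2\lambda$ lie outside
$\widehat S\times\widehat Q$.

\paragraph{Step 3: Threshold at two levels.}
Let $\widehat\Theta_{jt}$ be the soft threshold of $Y^{(2)}_{jt}$ at
$\lambda_{jt}=\lambda$ on $\widehat S\times\widehat Q$, and at
$\lambda_{jt}=2\sqrt{\log N}$ elsewhere.  With $Z=Y^{(2)}-\Theta$,
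\[
 |\widehat\Theta_{jt}-\Theta_{jt}|
 \le\min\{|\Theta_{jt}|,2\lambda_{jt}\}+(|Z_{jt}|-\lambda_{jt})_+ .
\]
By Step 2, the squares of the first terms sum to at most
$4\lambda^2k^2+80\eta k^2\log N=88\eta k^2\log N$.  The lists are independent
of $Z$, and $\E(|Z_{jt}|-x)_+^2\le e^{-x^2/2}$ for $x\ge0$.  The squares of
the second terms thus have expected sum at most
$1+(2KJ)^2N^{-\eta}=o(k^2\log N)$.  Markov's inequality completes the proof.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:equivalence}}

\begin{proof}
If (b) holds, apply Theorem~\ref{thm:converse} with $\eta=\varepsilon/C$.  The
resulting exponent is at most $\max\{\kappa,2\}+1$.  If (a) holds, take
$\varepsilon=\eta/512$ and $K=\max\{k_0,\lceil5/\eta\rceil\}$.  For large $N$,
$K\le N^\eta$, so $\varepsilon K^2\log N\le K^2\mu^2/16$.
Theorem~\ref{thm:reduction} then solves $\PB(N,K,N^{-\eta})$ with exponent
$\max\{\kappa,3\}$.
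\end{proof}

\end{document}
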